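# Cache Memory Bounds the Training Time of Optimal Caching in Any Single-Server Network with I.I.D. Requests

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cache-aided network is considered in which one server holds $N$ independent files of $B$ bits, requests are i.i.d. from an unknown popularity profile, and a base station unicasts whatever the network fails to deliver. The topology, channels and codes are arbitrary, so the optimal offloading loss is generally unknown even for a known profile. It is shown that every placement, under its best delivery, is no more sensitive to the profile than a single cache of $D$ files can be, up to a term $O(\log B/B)$. Here $D$ is the average memory taking part in a delivery round plus the number of concurrent requests. Hence, for every $N$ and every $\epsilon$ above the order of that term, $O(D/\epsilon^2)$ observed requests bring the loss per request within $\epsilon$ file transmission times of the information-theoretic optimum. This order is optimal in the worst case over networks.

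A relative guarantee is proved for linear coded caching of large files on a broadcast link with $K\ge1/\epsilon$ users, each reading at most $M\ge1$ files of memory. After $O(M\epsilon^{-2}\log 2K)$ rounds, the expected load is at most $(1+\epsilon)L^*+\epsilon$, where $L^*$ is the optimal linear load. This uses caches larger by a factor $1+\epsilon$, which is unnecessary in the Maddah-Ali–Niesen network. The number of rounds is worst-case optimal up to the logarithm.

**Index Terms**—Caching; small cell networks; popularity profile; training time; coded caching.

## I. Introduction

Storing content at small base stations (SBSs) relieves the macro base station (BS) during peak hours. What should be stored depends on the popularity of the files, which has to be learned from requests. Bharath, Nagananda and Poor [1] asked how long this takes. For random caching in a Poisson network, they showed that a training time of order $N^2\log N/\epsilon^2$ brings the offloading loss within $\epsilon$ of its minimum.

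They chose random caching and an interference-free protocol for tractability, and offered the result as a guide to optimal strategies with realistic scheduling. For those systems their method is unavailable, because it starts from a formula for the loss. With coding and interference, no such formula is known. This paper bounds the training time without one.

### A. Literature review on learning and caching

The analysis of [1] was extended to time-varying profiles in [2]. Regret bounds for uncoded and fractional placements, valid even for adversarial requests, were derived in [3]–[5] for single caches and bipartite networks. For one cache of $M$ files, they correspond to about $M/\epsilon^2$ requests.

Coded caching was introduced in [6]. For known nonuniform profiles, approximately optimal schemes were given in [7]–[9], while the exact optimum remains open in general. Separation of caching and delivery in general networks was studied in [10]. Coded caching with an unknown profile was treated in [11] and [12], where the benchmark is a particular scheme supplied with the true profile. To our knowledge, no earlier bound on the training time is both independent of $N$ and measured against the optimum over all codes in a general network.

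### B. Main contributions of this paper

Throughout, one server holds the library and requests are i.i.d. from a common profile. The findings are as follows.

(i) Under optimal delivery, no network is more sensitive to the profile than a single cache of size $D$, up to $O(\log B/B)$ (Theorem 1). The constant in this comparison is one.

(ii) In every network, $O(D/\epsilon^2)$ requests therefore suffice, for $\epsilon$ above the order of that term (Theorem 2). In the network of [1], $D$ is the mean memory within range of a user. It replaces $N^2\log N$, even against coded and coordinated placements.

(iii) This order is necessary for a single cache and, over a range of $\epsilon$, for dense Poisson networks. In coded caching with private caches and a large library, constant accuracy requires a number of requests proportional to the *total* memory (Theorem 3).

(iv) Source domain samples are useful whenever the $D$ largest discrepancies of each sign between the source and target profiles have a small sum (Theorem 4).

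(v) For linear codes and large files on a broadcast link with $K\ge1/\epsilon$ users, relative accuracy $\epsilon$ is reached in $O(M\epsilon^{-2}\log 2K)$ rounds with $1+\epsilon$ times the memory. In the worst case, order $M/\epsilon^2$ rounds are necessary (Theorems 5 and 6).

The proof of (i) makes the network deliver a decoy file onto which the server has written the requested one. The writing is Gel'fand–Pinsker coding [13], carried out with the functional representation method of Li and El Gamal [14]. The resulting comparison of two unknown optima is similar in spirit to edge removal in network coding [15]. Our results concern the amount of data needed, and we make no claim about computation.

Section II presents the model, Section III the training time, and Section IV relative accuracy. Sections V and VI contain numerical results and concluding remarks. All proofs are in the appendices.

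## II. System Model and Problem Statement

The server holds a library $W=(W_1,\dots,W_N)$ of independent, uniform $B$-bit files. There are finitely many caches, whose sizes are measured in files. A *placement* $\Pi$ specifies the content of each cache as an arbitrary function of $W$. Entropies are in bits.

Requests are served in rounds. Each round has a state $s$, drawn from a known law independently of $W$, which may record positions and fading. The state determines three things:

- The number $K_s$ of requests.
- The caches that take part, with total size $C_s$ and joint content $Z_s$.
- A nonempty set of *modes*. A mode $\omega$ has a cost $\mathrm{cost}(\omega)\ge0$ and a channel $\mathsf p_\omega(y_1,\dots,y_{K_s}\mid x,z)$ from the server's input and the cache contents to the users' observations.

The modes are unrestricted. Scheduling, relaying, interference, device-to-device links and all processing of cached bits are absorbed in the channel.

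Given $s$, the requested indices $d=(d_1,\dots,d_{K_s})$ are i.i.d. from the profile $\mathcal P=(p_1,\dots,p_N)$, independently of $W$. All nodes know $\Pi$, $s$ and $d$. A *delivery* consists of common randomness $U$ independent of $W$, a mode chosen as a function of $U$, and an input drawn by the server from a law depending on $(W,U)$.

The BS then completes each request by unicast at rate $R_0$. Following the Slepian–Wolf theorem, we charge it the remaining entropy. The cost of the round is
$$
\ell_\Pi(s,d)\triangleq\inf_{\text{deliveries}}\Big\{\mathbb E\,\mathrm{cost}(\omega)+\frac1{R_0}\sum_{k=1}^{K_s}H(W_{d_k}\mid Y_k,U)\Big\}.
$$
The *offloading loss* and the *effective memory*, both assumed finite, are
$$
\mathcal T(\Pi,\mathcal P)\triangleq\frac{\mathbb E\,\ell_\Pi(s,d)}{\mathbb E K_s},\qquad
D\triangleq\frac{\mathbb E[K_s(C_s+K_s-1)]}{\mathbb E K_s}.
$$
Random SBS positions are counted as part of the state, and the placement may depend on them.

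**Example 1 (unicast networks).** Here $K_s=1$, and the only mode is $Y_1=Z_s$ at no cost. In the *Poisson network* of [1], SBSs of density $\lambda_s$ hold $M$ files each, and a user reads those within distance $\gamma$. Thus $D=\mu M$ with $\mu\triangleq\lambda_s\pi\gamma^2$. Averaging $\mathcal T$ over random caching gives the loss studied in [1].

**Example 2 (broadcast networks).** Each of $K$ users reads a fixed set of caches, and the BS may broadcast $b$ bits at cost $b/R_0$. If the total memory is $C$, then $D=C+K-1$. In the *Maddah-Ali–Niesen (MN) network*, each user reads its own cache of size $M$. For a library of $N_1$ files and suitable $B$, the linear scheme of [6] broadcasts at most
$$
\frac{K}{1+\lfloor KM/N_1\rfloor}\le \frac{N_1}{M}\quad\text{files}. \tag{1}
$$

### A. The main problem addressed in this paper

Let $\mathcal T^*\triangleq\min_\Pi\mathcal T(\Pi,\mathcal P)$. A learner observes requests and chooses a placement $\hat\Pi$. **We ask how many requests are needed to make $\mathcal T(\hat\Pi,\mathcal P)-\mathcal T^*\le\epsilon$.** Put
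$$
\bar\epsilon\triangleq\frac{R_0\epsilon}{B},\qquad \beta\triangleq\frac{\log_2(B+1)+5}{B}.
$$
For $v\in\mathbb R^N$, put
$$
h_D(v)\triangleq\max\Big\{\langle g,v\rangle: g\in[0,1]^N,\ \sum_i g_i\le D\Big\},\qquad \|v\|_{[D]}\triangleq h_D(v)+h_D(-v).
$$
For integer $D$, $h_D(v)$ is the sum of the $D$ largest entries of the positive part $v^+$. The following theorem takes the place of a formula for the loss.

**Theorem 1.** *For every network as above, every placement $\Pi$ and all profiles $\mathcal P,\mathcal Q$,*
$$
\mathcal T(\Pi,\mathcal P)-\mathcal T(\Pi,\mathcal Q)\le\frac B{R_0}\big[h_D(\mathcal Q-\mathcal P)+\beta\big]. \tag{2}
$$

*Proof:* See Appendix A.

Apart from $\beta$, the bound is attained for every $\mathcal P,\mathcal Q$ and integer $D$. It suffices to take a unicast network with one cache of size $D$, storing the files with the largest positive values of $q_i-p_i$.

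If $\hat\Pi$ is optimal for an estimate $\tilde{\mathcal P}$, two applications of (2) give
$$
\mathcal T(\hat\Pi,\mathcal P)-\mathcal T^*\le\frac B{R_0}\big[\|\tilde{\mathcal P}-\mathcal P\|_{[D]}+2\beta\big]. \tag{3}
$$

## III. Estimating the Popularity Profile

We use the request model of [1]. Users form a Poisson point process of density $\lambda_u$, and each issues requests as a Poisson process of rate $\lambda_r$. The BS records the requests made within radius $R$ during $[0,\tau]$. Their empirical distribution is denoted by $\hat{\mathcal P}$.

### A. Upper and lower bounds on the training time

**Theorem 2.** *Let $\hat\Pi$ minimize $\mathcal T(\cdot,\hat{\mathcal P})$. With $n$ requests,*
$$
\mathbb E\,\mathcal T(\hat\Pi,\mathcal P)-\mathcal T^*\le\frac B{R_0}\Big[\sqrt{2D/n}+2\beta\Big]. \tag{4}
$$
*Further, let $0<\delta<1$, $4\beta\le\bar\epsilon\le1$ and $\lambda_u\pi R^2\ge8\ln(3/\delta)$. Then $\mathcal T(\hat\Pi,\mathcal P)\le\mathcal T^*+\epsilon$ with probability at least $1-\delta$ whenever*
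$$
\tau\ge\frac{64\,\big(D+\ln(3/\delta)\big)}{\lambda_u\pi R^2\lambda_r\,\bar\epsilon^{\,2}}. \tag{5}
$$

*Proof:* See Appendix B.

Suppose that all SBSs of the cell cooperate and that their memory dominates $D$. Then $D\approx\lambda_s\pi R^2M$, and (5) has order $\lambda_sM/(\lambda_u\lambda_r\bar\epsilon^{\,2})$. This is $1/\bar\epsilon^{\,2}$ times the time in which users request as many files as the caches hold.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, in each case below, every learner using $n$ requests has $\mathbb E\,\mathcal T(\hat\Pi,\mathcal P)\ge\mathcal T^*+\epsilon$ for some $\mathcal P$.*

*(a) The network is unicast with one cache of integer size $D\ge1$, and $N\ge2D$, $\bar\epsilon\le1/112$, $n\le c_0D/\bar\epsilon^{\,2}$.*

*(b) The network is Poisson with integer $M\ge1$, and $N\ge14D$, $e^{-4\mu}+(\mu+1)/B\le\bar\epsilon\le1/112$, $n\le c_0D/\bar\epsilon^{\,2}$.*

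*(c) The network is MN with $M\ge9$ and $B$ sufficiently large, and $N\ge5KM$, $\bar\epsilon=1/8$, $n\le KM/54$.*

*Proof:* See Appendix C.

Part (a) is the statistical counterpart of the lower bounds in [3], [4]. Part (b) determines the order of the optimal training time in the network of [1], in the stated range. Part (c) shows that $D$ cannot be replaced by the memory that one user reads.

### B. Transfer learning to improve the training time

Suppose that the BS also has $m$ i.i.d. samples from an unknown source profile $\mathcal Q$, with empirical distribution $\hat{\mathcal Q}$. Put $\rho_n\triangleq2\sqrt{(D+\ln(3/\delta))/n}$. We use a standard preliminary test. The placement $\hat\Pi$ is optimized for $\hat{\mathcal Q}$ if $\|\hat{\mathcal Q}-\hat{\mathcal P}\|_{[D]}\le2\rho_n$, and for $\hat{\mathcal P}$ otherwise.

**Theorem 4.** *With $n$ target requests and probability at least $1-\delta$,*
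$$
\mathcal T(\hat\Pi,\mathcal P)-\mathcal T^*\le\frac B{R_0}\Big[\min\big\{3\rho_n,\ \|\mathcal P-\mathcal Q\|_{[D]}+\rho_m\big\}+2\beta\Big].
$$

*Proof:* See Appendix D.

The mismatch term is at most $2D\|\mathcal P-\mathcal Q\|_\infty$. The corresponding term in [1] has order $N\|\mathcal P-\mathcal Q\|_\infty$.

## IV. Relative Accuracy in Coded Caching

Coded multicasting can make the loss per request very small, and an additive guarantee is then weak. For linear codes we prove a relative one.

Consider a broadcast network in which each user reads caches of total size at most $M$, where $M\ge1$. Cache contents and broadcasts are linear over $\mathbb F_2$, and may mix different files. Let $L(\Pi,\mathcal P)$ be the expected length, in files, of the shortest linear broadcast from which all $K$ users decode. Let $L^*$ be its infimum over file sizes and linear placements. The learner observes $T$ rounds, that is, $n=KT$ requests. In this section $\epsilon$ is dimensionless.

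**Theorem 5.** *There is an absolute constant $c_1$ with the following property. Let $0<\epsilon\le1$ and*
$$
T\ge c_1\Big(1+\frac1{K\epsilon}\Big)\frac M{\epsilon^2}\ln\frac{2K}\epsilon. \tag{6}
$$
*For all sufficiently large file sizes, there is a learner that outputs a linear placement, with each cache enlarged by a factor at most $1+\epsilon$, such that*
$$
\mathbb E\,L(\hat\Pi,\mathcal P)\le(1+\epsilon)L^*+\epsilon\qquad\text{for every }\mathcal P. \tag{7}
$$
*In the MN network no enlargement is needed.*

*Proof:* See Appendix E.

**Theorem 6.** *Let $K\ge2$ users share one cache of integer size $M\ge2$, and let $N\ge2M$ and $\epsilon\le1/96$. For an absolute constant $c_2>0$, no learner achieves (7) with $T\le c_2M/\epsilon^2$, even with a cache of size $(1+\epsilon)M$.*

*Proof:* See Appendix F.

## V. Numerical Results

We evaluate the bounds with the parameters of [1]: $B=10^7$, $\gamma=100$ m, $R=2$ km, $\lambda_u=10^{-3}/\mathrm m^2$, $\lambda_s=10^{-5}/\mathrm m^2$, $\lambda_r=1/360$ per second and $\delta=0.02$. We add $N=10^6$, $M=1000$ and $\bar\epsilon=0.1$. Then $\beta<3\times10^{-6}$, and the simplified bound of [1, Sec. III-A] is about $10^{14}$ s.

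| Delivery | $D$ | Mean time to collect the requests in (4) | Bound (5) |
|---|---|---|---|
| Unicast, as in [1] | $314$ | $1.8\times10^3$ s | $5.9\times10^4$ s |
| Arbitrary, with $K=100$ and all SBSs within $R+\gamma$ | $1.4\times10^5$ | $7.9\times10^5$ s | $2.5\times10^7$ s |

Neither row changes if the library grows.

## VI. Concluding Remarks

For single-server networks with i.i.d. requests, the training time of optimal caching was bounded by the effective memory, without knowledge of the optimal loss. The bound is tight in the worst case, although particular networks may be learned faster. For linear coded caching, relative accuracy takes a number of rounds proportional to the memory one user reads, up to a logarithm. Relative accuracy for nonlinear codes and the treatment of correlated requests remain open.

## Appendix A: Proof of Theorem 1

We use the strong functional representation lemma [14, Theorem 1]. For finite-valued $(S,A)$, there are a finite-valued $\Theta$ independent of $S$ and a function $\psi$ such that $(S,\psi(S,\Theta))$ has the law of $(S,A)$ and
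$$
H(\psi(S,\Theta)\mid\Theta)\le I(S;A)+\log_2(I(S;A)+1)+4.
$$

Fix $\Pi$, $s$, a user $k$ and the other requests $d_{-k}$. Write $\ell(i)$ for the cost of the round when $d_k=i$. Let
$$
S=S(W)\triangleq\big(Z_s,(W_{d_l})_{l\ne k}\big),\qquad I_i\triangleq I(W_i;S)\le B.
$$

**Lemma 1.** *For all $i,j$, $\ \ell(j)\le\ell(i)+(I_i+\beta B)/R_0$.*

*Proof:* Apply the representation to $(S,W_i)$. Let $\boldsymbol\Theta=(\Theta_v)_{v\in\{0,1\}^B}$ be i.i.d. copies of $\Theta$, independent of $W$ and known to all nodes. Put $V=W_j$, and define the decoy $A=\psi(S,\Theta_V)$.

The variable $\Theta_V$ is independent of $W$ and has the law of $\Theta$. Hence $(S,A)$ has the law of $(S,W_i)$, and
$$
H(A\mid V,\boldsymbol\Theta)\le H(A\mid\Theta_V)\le I_i+\log_2(B+1)+4.
$$

Let $(S',V')$ be an independent copy of $(S,V)$, and put $A'=\psi(S',\Theta_{V'})$. Given these four variables with $V\ne V'$, the pair $(\Theta_V,\Theta_{V'})$ has the law of two independent copies $(\Theta,\Theta')$. Therefore
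$$
\Pr\{A=A'\}\le\Pr\{V=V'\}+\Pr\{\psi(S,\Theta)=\psi(S',\Theta')\}=2\cdot2^{-B}.
$$
Given $\boldsymbol\Theta$, the variables $A,A'$ are i.i.d. Shannon entropy dominates collision entropy, so Jensen's inequality gives $H(A\mid\boldsymbol\Theta)\ge-\log_2\Pr\{A=A'\}\ge B-1$. It follows that
$$
H(V\mid A,\boldsymbol\Theta)=B+H(A\mid V,\boldsymbol\Theta)-H(A\mid\boldsymbol\Theta)\le I_i+\beta B. \tag{8}
$$

The server now draws a library $\tilde W$ uniformly among those with $S(\tilde W)=S$ and $\tilde W_i=A$. Since $(S,A)$ has the law of $(S,W_i)$, the library $\tilde W$ is uniform.

Take any delivery for $(d_{-k},i)$, and run it on $\tilde W$ with fresh common randomness $U$. The participating caches hold exactly what they would hold under $\tilde W$. Thus $(\tilde W,U,Y_1,\dots,Y_{K_s})$ has the same law as in that delivery, and the mode cost is unchanged.

For $l\ne k$ we have $\tilde W_{d_l}=W_{d_l}$, so the remaining entropy of user $l$ does not increase. For user $k$,
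$$
H(V\mid Y_k,U,\boldsymbol\Theta)\le H(\tilde W_i\mid Y_k,U)+H(V\mid A,\boldsymbol\Theta).
$$
We have built a delivery for $(d_{-k},j)$ with common randomness $(U,\boldsymbol\Theta)$. Apply (8) and take the infimum. ∎

Put $\Delta_i=\frac{R_0}B\big(\max_j\ell(j)-\ell(i)\big)$ and $g_i=\min\{\Delta_i,I_i/B\}\in[0,1]$. Lemma 1 gives $0\le\Delta_i-g_i\le\beta$. Since the files are independent,
$$
\sum_ig_i\le I(W;S)/B\le C_s+K_s-1.
$$
Since $\sum_i(p_i-q_i)=0$,
$$
\sum_i(p_i-q_i)\ell(i)=\frac B{R_0}\sum_i(q_i-p_i)\Delta_i\le\frac B{R_0}\big[\langle g,\mathcal Q-\mathcal P\rangle+\beta\big]. \tag{9}
$$

Change the laws of $d_1,\dots,d_{K_s}$ from $\mathcal Q$ to $\mathcal P$ one at a time. The $k$th change adds to the expected cost the average of the left side of (9) over $d_{-k}$. Sum over $k$, average over $s$ and divide by $\mathbb EK_s$. The resulting average of the vectors $g$ lies in $[0,1]^N$ and has sum at most $D$. This proves (2). ∎

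## Appendix B: Proof of Theorem 2

Every $g$ in the definition of $h_D$ has $\|g\|_2\le\sqrt D$. Hence
$$
\|v\|_{[D]}\le\sqrt D\,\big(\|v^+\|_2+\|(-v)^+\|_2\big)\le\sqrt{2D}\,\|v\|_2.
$$
As $\mathbb E\|\hat{\mathcal P}-\mathcal P\|_2^2\le1/n$, inequality (4) follows from (3).

Changing one request changes $\|\hat{\mathcal P}-\mathcal P\|_{[D]}$ by at most $2/n$. By McDiarmid's inequality, with probability at least $1-\delta/3$,
$$
\|\hat{\mathcal P}-\mathcal P\|_{[D]}\le\sqrt{2D/n}+\sqrt{2\ln(3/\delta)/n}\le\rho_n. \tag{10}
$$
If $n\ge n_0\triangleq16(D+\ln(3/\delta))/\bar\epsilon^{\,2}$, then $\rho_n+2\beta\le\bar\epsilon$.

A Poisson variable of mean $x$ is below $x/2$ with probability at most $e^{-x/8}$. So the cell has at least $\lambda_u\pi R^2/2$ users, except with probability $\delta/3$. In that case, by (5), the number of requests is conditionally Poisson with mean at least $2n_0$. It is below $n_0$ with probability at most $e^{-n_0/4}\le\delta/3$. A union bound completes the proof. ∎

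## Appendix C: Proof of Theorem 3

We begin with a form of Assouad's standard argument. Let $G\ge1$ be an integer, $0<\eta\le1/2$ and $0<\theta\le1$, and let $\sigma$ be uniform on $\{\pm1\}^G$. For $i\le G$, give two files $i^\pm$ the popularities $\theta(1\pm\sigma_i\eta)/(2G)$. Call the more popular file of each pair *heavy*. If $\theta<1$, one further file has popularity $1-\theta$.

**Lemma 2.** *If $g\in[0,1]^N$ is computed from $n$ requests, possibly at random, then $\Sigma\triangleq\sum_i\sigma_i(g_{i^+}-g_{i^-})$ satisfies $\mathbb E\Sigma\le G\eta\sqrt{2n\theta/G}$.*

*Proof:* Two profiles that differ only in $\sigma_i$ have relative entropy $\frac{\theta\eta}G\ln\frac{1+\eta}{1-\eta}\le4\theta\eta^2/G$ nats. By Pinsker's inequality, the laws of the two samples are within $\eta\sqrt{2n\theta/G}$ in total variation. This bounds the mean of the $i$th term, since $|g_{i^+}-g_{i^-}|\le1$. ∎

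*Parts (a) and (b).* In a unicast network,
$$
\tfrac{R_0}B\mathcal T=1-\langle g,\mathcal P\rangle,\qquad g_f=\mathbb E_sI(W_f;Z_s)/B,\qquad \sum_fg_f\le D.
$$
Take $\theta=1$ and $\eta=56\bar\epsilon$. Every placement has $\langle g,\mathcal P\rangle\le(D+\eta\Sigma)/(2G)$. We claim that, for a suitable $G\in[D,7D]$, some placement depending on $\sigma$ achieves
$$
\langle g,\mathcal P\rangle\ge\frac{(1+\eta)D}{2G}-\bar\epsilon. \tag{11}
$$

In (a), take $G=D$ and store the heavy files.

In (b), the hypotheses force $\mu\ge1$, and we take $G=M\lceil6\mu\rceil$. Each SBS stores $\lfloor MB/G\rfloor$ random parities of each heavy file. A uniform $b\times B$ binary matrix has expected kernel size at most $1+2^{B-b}$, and hence expected rank at least $\min\{b,B\}-1$. The number $J$ of neighbors of a user is Poisson with mean $\mu$, and
$$
\mathbb E(J-6\mu)^+\le\mathbb Ee^{J-6\mu}\le e^{-4\mu}.
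$$
Averaged over the parities, each heavy file therefore has
$$
g_f\ge\mathbb E\min\{JM/G,1\}-(\mu+1)/B\ge D/G-\bar\epsilon.
$$
So some choice of parities gives (11).

By Lemma 2 and (11), the learner's mean excess loss, in units of $B/R_0$, is at least
$$
\tfrac\eta2\big(\tfrac17-\eta\sqrt{2n/G}\big)-\bar\epsilon.
$$
For $n\le D/(392\eta^2)$, this is at least $\eta/28-\bar\epsilon=\bar\epsilon$.

*Part (c).* In any broadcast network, let $Z$ be the content of all caches, of total size $C$. Put $g_f=I(W_f;Z\mid W_1,\dots,W_{f-1})/B\in[0,1]$, so that $\sum_fg_f\le C$.

The expected broadcast length plus the remaining entropies is at least the entropy of the requested files given $Z$. By the chain rule, that entropy is at least $B\sum(1-g_f)$, summed over the distinct requested files. Thus
$$
\frac{R_0}B\,\mathbb E\,\ell_\Pi\ge\sum_fr_f(1-g_f),\qquad r_f\triangleq1-(1-p_f)^K. \tag{12}
$$

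Let $\mathcal P$ be uniform on a uniformly random set of $N_1=\lfloor KM/9\rfloor\ge K$ files. On this set, $r_f\ge K/(2N_1)$. Since $n\le N_1/3$, at least $2N_1/3$ of its members are unobserved.

Given the sample, these members form a uniform subset of the at least $4KM$ unobserved indices. Their average $g_f$ thus has mean at most $1/4$. So the mean of (12) is at least
$$
\frac K{2N_1}\cdot\frac{2N_1}3\cdot\frac34=\frac K4.
$$
By (1), the optimum is at most $K/9+o(1)\le K/8$ for large $B$. Dividing by $K$ proves the claim. ∎

## Appendix D: Proof of Theorem 4

By (10), with probability at least $1-\delta$, both $\|\hat{\mathcal P}-\mathcal P\|_{[D]}\le\rho_n$ and $\|\hat{\mathcal Q}-\mathcal Q\|_{[D]}\le\rho_m$. Put $x=\|\hat{\mathcal Q}-\mathcal P\|_{[D]}\le\|\mathcal P-\mathcal Q\|_{[D]}+\rho_m$.

If $\hat{\mathcal Q}$ is selected, the estimation error is $x$, and $x\le3\rho_n$. Otherwise $x>\rho_n$, and the error is at most $\rho_n$. In both cases it is at most $\min\{3\rho_n,x\}$. Apply (3). ∎

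## Appendix E: Proof of Theorem 5

Identify a set of linear functions of the library with its span in $\mathbb F_2^{NB}$, and write $|A|=\dim(A)/B$ for a subspace $A$. Let $W_i$ now denote the subspace of file $i$, and $Z^k$ the subspace that user $k$ reads. Thus $|Z^k|\le M$. Put
$$
\xi=\frac\epsilon{1000},\qquad t=\ln\frac K\xi,\qquad\kappa=1+\frac1{K\xi},\qquad\Psi=\sum_i\min\Big\{Kp_i,\frac1M\Big\}.
$$
For a suitable $c_1$, condition (6) gives $T\ge\kappa tM/\xi^2$. The popularity threshold $1/(KM)$ in $\Psi$ comes from [9], where bounds of the kind in Step 4 also appear.

**Step 1: Partial delivery.** Fix a linear placement. A broadcast $X$ gives user $j$ the fraction $\iota_j(X)=|W_{d_j}\cap(X+Z^j)|$ of its file. Let $e$ be either a demand vector $d$ or the list $d_{-k}$ with user $k$ absent. For $\alpha\in[0,1]$, define
$$
\ell_\alpha(e)=\min\big\{\mathbb E|X|:\ \mathbb E\,\iota_j(X)\ge\alpha\text{ for all users }j\text{ in }e\big\},
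$$
where $X$ is a random subspace. Then $L(\Pi,\mathcal P)=\mathbb E\,\ell_1(d)$.

This is a finite linear program. Its value is at most $K$, and is nondecreasing, convex and piecewise linear in $\alpha$. Outside finitely many $\alpha$, the derivative $\ell'_\alpha(e)$ exists. Duality then gives weights $w_j\ge0$ with $\sum_jw_j=\ell'_\alpha(e)$ and
$$
\ell_\alpha(e)\le|X|+\sum_jw_j\big(\alpha-\iota_j(X)\big)\qquad\text{for every subspace }X. \tag{13}
$$

**Step 2: The marginal load.** Put $c_\alpha(d,k)=\ell_\alpha(d)-\ell_\alpha(d_{-k})$. It lies in $[0,\alpha]$, since user $k$ can be served by adding $W_{d_k}$ with probability $\alpha$.

**Lemma 3.** *Outside finitely many $\alpha$,*
$$
\sum_kc_\alpha(d,k)\le\ell'_\alpha(d), \tag{14}
$$
$$
\sum_i\big(\alpha-c_\alpha((d_{-k},i),k)-\xi\big)^+\le M+2Mt\,\ell'_\alpha(d_{-k}). \tag{15}
$$

*Proof:* Average (13) for $d$ over an optimal broadcast for $d_{-k}$. This gives $c_\alpha(d,k)\le w_k$, and (14) follows.

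For (15), let $w$ be the weights for $d_{-k}$. Give each user $j\ne k$ an independent exponential clock of rate $w_j$. Let $J_u$ be the set of users whose clocks have rung by time $u$. Put $E_j=Z^j+W_{d_j}$ and $\Gamma=Z^k+\sum_{j\in J_t}E_j$. Since $|E_j|\le2M$,
$$
\mathbb E|\Gamma|\le M+2Mt\,\ell'_\alpha(d_{-k}).
$$

Fix $i$, and let $X$ be optimal for $(d_{-k},i)$ and independent of the clocks. Put $X_u=\sum_{j\in J_u}(X\cap E_j)$ and $f(u)=\mathbb E|X_u|$. Then $f(0)=0$ and
$$
f'(u)=\sum_{j\ne k}w_j\,\mathbb E\big[|X_u+(X\cap E_j)|-|X_u|\big].
$$

If $x+z\in W_{d_j}$ with $x\in X$ and $z\in Z^j$, then $x\in E_j$. Hence $\iota_j(X)=\iota_j(X\cap E_j)$. Also, $\iota_j$ is monotone and grows by at most $1/B$ per added dimension. The bracket above is therefore at least $\iota_j(X)-\iota_j(X_u)$.

Apply (13) for $d_{-k}$ to $X_u$, and use $\mathbb E\,\iota_j(X)\ge\alpha$. This gives $\ell_\alpha(d_{-k})\le f(u)+f'(u)$. Integrating,
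$$
f(t)\ge(1-e^{-t})\,\ell_\alpha(d_{-k})\ge\ell_\alpha(d_{-k})-\xi.
$$

On the other hand, $X_t\subseteq X\cap\Gamma$, and $X+\Gamma$ contains $W_i\cap(X+Z^k)$. So
$$
|X|-|X_t|\ge|X+\Gamma|-|\Gamma|\ge\iota_k(X)-|W_i\cap\Gamma|.
$$
Taking expectations gives
$$
\alpha-c_\alpha((d_{-k},i),k)-\xi\le\mathbb E|W_i\cap\Gamma|.
$$
The space $\Gamma$ does not depend on $i$, and the $W_i$ are linearly independent. Hence $\sum_i|W_i\cap\Gamma|\le|\Gamma|$, which proves (15). ∎

**Step 3: Changing the profile.** For $a\in[0,1-\xi]$, let a bar denote the average over $\alpha\in[a,a+\xi]$. In particular, $\bar\ell'_a=(\ell_{a+\xi}-\ell_a)/\xi$. Since $c_{a+\xi}\ge0$,
$$
\bar\ell'_a(d_{-k})\le\bar\ell'_a(d)+c_a(d,k)/\xi.
$$
Convexity gives $\ell'_a\le\bar\ell'_a$. With (14), and continuity at the exceptional values of $a$, we obtain
$$
\frac1K\sum_k\bar\ell'_a(d_{-k})\le\kappa\,\bar\ell'_a(d). \tag{16}
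$$

With requests drawn from a profile $\mathcal P'$, define
$$
F(a,\mathcal P')=\mathbb E\,\bar\ell_a(d),\qquad\Lambda=\frac{\partial F}{\partial a},\qquad b_i=\frac1K\sum_k\mathbb E\,\bar c_a((d_{-k},i),k).
$$
The derivative of $F$ in a direction $v$ with $\sum_iv_i=0$ is $K\langle v,b\rangle$. Put $\bar a=a+\xi/2$ and $g_i=(\bar a-b_i-\xi)^+$. Then $b_i,g_i\in[0,1]$ and $0\le\bar a-b_i-g_i\le\xi$. By (14)–(16) and Jensen's inequality,
$$
K\langle\mathcal P',b\rangle\le\Lambda,\qquad\sum_ig_i^2\le\sum_ig_i\le2\kappa tM(1+\Lambda). \tag{17}
$$

Let $v=\pm(\hat{\mathcal P}-\mathcal P)$, and let $\mathcal P'$ lie on the segment between $\mathcal P$ and $\hat{\mathcal P}$. Split the files into $\mathcal H=\{i:Kp_i\ge1/M\}$ and its complement $\mathcal L$. Thus $\Psi=\#\mathcal H/M+K\mathcal P(\mathcal L)$.

For $i\in\mathcal H$, the inequality $p'_i\ge p_i-|v_i|$ gives
$$
|v_i|b_i\le\xi p'_ib_i+(2|v_i|-\xi p_i)^+\le\xi p'_ib_i+\frac{v_i^2}{\xi p_i}.
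$$
For $\mathcal L$, the Cauchy–Schwarz inequality gives
$$
\sum_{\mathcal L}v_ib_i\le\Big|\sum_{\mathcal L}v_i\Big|+\xi\sum_{\mathcal L}|v_i|+\Big(\sum_{\mathcal L}v_i^2\Big)^{1/2}\Big(\sum_ig_i^2\Big)^{1/2}.
$$
Combine these with (17) and $\sqrt{xy}\le\xi x+y/(4\xi)$, taking $x=1+\Lambda$. We get $K\langle v,b\rangle\le2\xi\Lambda+\mathcal E$, where
$$
\mathcal E=\xi+K\sum_{\mathcal H}\frac{v_i^2}{\xi p_i}+K\Big|\sum_{\mathcal L}v_i\Big|+\xi K\sum_{\mathcal L}|v_i|+\frac{\kappa tMK^2}{2\xi}\sum_{\mathcal L}v_i^2.
$$

The variable $\mathcal E$ does not depend on the placement, on $a$ or on $\mathcal P'$. We have $\mathbb Ev_i^2\le p_i/(KT)$, $\mathbb E|v_i|\le2p_i$ and $\mathbb E(\sum_{\mathcal L}v_i)^2\le\mathcal P(\mathcal L)/(KT)$. Hence
$$
\mathbb E\,\mathcal E\le\xi\big(1+\Psi+\sqrt\Psi+2\Psi+\Psi/2\big)\le4\xi(1+\Psi). \tag{18}
$$

Now traverse the segment in unit time, in either direction, while decreasing $a$ at rate $2\xi$. The term $2\xi\Lambda$ cancels, so $F$ grows at rate at most $\mathcal E$. For all linear placements simultaneously, and all $a\in[2\xi,1-\xi]$,
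$$
F(a-2\xi,\hat{\mathcal P})\le F(a,\mathcal P)+\mathcal E,\qquad F(a-2\xi,\mathcal P)\le F(a,\hat{\mathcal P})+\mathcal E. \tag{19}
$$

**Step 4: A cut-set bound.** Mark each request for file $i$ independently with probability $\frac16\min\{1,1/(KMp_i)\}$. The number $\nu$ of marked users is binomial with mean $\Psi/6$. Given the marked set, its requests are i.i.d. with atoms at most $1/(M\Psi)$.

Draw $q=\lceil2M\rceil\le3M$ demand vectors independently from the conditional law given the marked set. The $q$ broadcasts and the caches of the marked users determine every file these users request. Counting coinciding pairs, the expected number of distinct such files is at least $q\nu-(q\nu)^2/(2M\Psi)$. Therefore
$$
q\,L(\Pi,\mathcal P)+M\,\mathbb E\nu\ge q\,\mathbb E\nu-\frac{q^2\,\mathbb E\nu^2}{2M\Psi}.
$$
Since $\mathbb E\nu^2\le\Psi/6+\Psi^2/36$, we get $L(\Pi,\mathcal P)\ge\Psi/24-1/4$. With (18),
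$$
\Psi\le24L^*+6,\qquad\mathbb E\,\mathcal E\le96\,\xi\,(L^*+1). \tag{20}
$$

**Step 5: The learner.** Choose $B$ and a linear placement $\Pi_0$ that minimize $F(1-3\xi,\hat{\mathcal P})$ to within $\xi$. Every placement $\Pi$ has $F(1-\xi,\mathcal P)\le L(\Pi,\mathcal P)$. The two inequalities in (19) then show that $\Pi_0$ satisfies
$$
\mathbb E_{d}\,\ell_{1-5\xi}(d)\le F(1-5\xi,\mathcal P)\le L^*+2\mathcal E+\xi,
$$
where $d$ is drawn from $\mathcal P$.

It remains to turn partial delivery into full delivery. For files of $B'$ bits, put $h=\lfloor B'/((1-6\xi)B)\rfloor$. Map each file to $h$ blocks of $B$ bits by an independent, uniformly random linear map. Apply $\Pi_0$ to each of the $h$ block libraries. This enlarges the caches by a factor at most $1/(1-6\xi)\le1+\epsilon$.

For each $d$, assign broadcasts to the blocks with frequencies tending to an optimal law in the definition of $\ell_{1-5\xi}(d)$. Each user obtains at least $(1-5\xi-o(1))hB$ linearly independent functionals of its expanded file. These do not depend on the random maps. They are therefore independent uniform parities of the original file, and their number exceeds $B'$ by order $B'$.

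There are finitely many pairs $(d,k)$, so for large $B'$ some choice of maps lets every user decode for every $d$. There are also finitely many $\hat{\mathcal P}$, so one threshold on $B'$ suffices. The resulting placement satisfies
$$
L(\hat\Pi,\mathcal P)\le\frac{L^*+2\mathcal E+2\xi}{1-6\xi}.
$$
By (20),
$$
\mathbb E\,L(\hat\Pi,\mathcal P)+1\le(1+203\xi)(L^*+1), \tag{21}
$$
which implies (7).

**Step 6: The MN network.** Write $L^*(M')$ for the optimum with caches of size $M'$. Run the learner with $M'=(1-6\xi)M$, keeping $M$ as the upper bound on $|Z^k|$. Its output fits in caches of size $M$ and satisfies (21) with $L^*(M')$ in place of $L^*$.

Applying (1) to $\mathcal H$ and unicasting the other requests gives $L^*(M/2)\le2\Psi$. Splitting each file between two schemes and using (20),
$$
L^*(M')\le(1-12\xi)L^*+12\xi\,L^*(M/2)\le L^*+576\,\xi\,(L^*+1).
$$
Finally, $(1+203\xi)(1+576\xi)\le1+\epsilon$, which gives (7). ∎

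## Appendix F: Proof of Theorem 6

Use the profiles of Lemma 2 with $G=M-1$, $\theta=1/K$ and $\eta=48\epsilon$. Let $r_+$, $r_-$ and $r_0$ be the values of $r_f$ in (12) for a heavy file, its partner and the additional file. Put $\bar r=(r_++r_-)/2$. Then $\bar r\le r_0$ and $\bar r\le1/(2G)$. By the mean value theorem,
$$
r_+-r_-\ge\frac\eta G\Big(1-\frac{1+\eta}{2G}\Big)\ge\frac\eta{4G}.
$$

Storing the heavy files and the additional file shows that $L^*\le Gr_-\le1/2$. The right side of (7) is thus at most $Gr_-+3\epsilon/2$.

A linear broadcast is a delivery, so (12) also bounds $L(\hat\Pi,\mathcal P)$ from below. With $\sum_fg_f\le G+1+\epsilon M$, it gives
$$
L(\hat\Pi,\mathcal P)\ge Gr_-+\frac{r_+-r_-}2\,(G-\Sigma)-\epsilon M\bar r.
$$
Here $M\bar r\le1$. If $T\le G/(8\eta^2)$, Lemma 2 gives $\mathbb E\Sigma\le G/2$. Averaged over $\sigma$, the expected load is then at least
$$
Gr_-+\eta/16-\epsilon=Gr_-+2\epsilon.
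$$
So (7) fails for some $\sigma$. Since $G\ge M/2$, the theorem follows. ∎
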